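# Aliasing of time-delays in direct optimal control: the limit of Gauss and Radau collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a direct collocation method computes when its grid does not match the delays and delayed controls are interpolated. We consider control-affine problems with multiple constant delays, convex control cost and control set, zero control history and free terminal state. For single-interval Gauss and Radau collocation, the nonlinear programs converge to a different control problem, in which each delayed control is filtered by a Dirichlet kernel of explicit order. Convergence requires bounded discrete states and, for unbounded control sets, a nonresonance condition that cannot be omitted. For every delay shorter than the horizon, there is a scalar linear-quadratic problem on which the method fails. Replacing interpolation by projection restores the correct limit without any commensurability condition. In an example of Göllmann and Maurer with optimal value 2.7616, the values obtained by Gauss or Radau collocation are eventually below 2.64.

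*2020 Mathematics Subject Classification.* Primary: 49M25; Secondary: 49J45, 65L03.

*Key words and phrases.* Optimal control, multiple delays, pseudospectral method, aliasing, consistency of multipliers.

## 1. Introduction

Göllmann and Maurer [7], extending [6], solve optimal control problems with multiple delays by Euler's method on a grid whose step divides every delay. They identify the Lagrange multipliers with the discretized adjoint variables, and they regard the matching of grid and delays as indispensable. On a matched grid, Guinn's transformation [8] removes the delays from the discrete and the continuous problem alike. On any other grid one can still evaluate the interpolant of the control at the delayed time. This is very accurate for a given smooth control, so it is not obvious that anything is lost. We therefore ask: *which control problem does the nonlinear program solve when the grid does not match the delays?*

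The question is unavoidable for pseudospectral methods on a single interval [5], whose nodes are not invariant under shifts. Without delays, convergence theorems are available for Runge–Kutta methods [9] and for Gauss and Radau collocation [10, 11]. Composite pseudospectral methods for delayed problems were developed in [12, 15]. The closest earlier work is that of Betts, Campbell and Thompson [2, 3]. They found that control delays cause difficulties for direct transcription on nonuniform grids and proposed a reformulation as a remedy. It is also known that a convergent approximation of a delay system can have nonconvergent adjoints [4], and that the transpose of an interpolation operator matters when grids are coupled [16]. To our knowledge, the limit of the unmatched programs has not been identified before.

For Gauss and Radau collocation on $[0,T]$ and a control delay $r$, the answer is governed by the integer
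$$
M(t)=\left\lfloor \frac12\sqrt{\frac{(t+r)(T-t-r)}{t(T-t)}}\right\rfloor ,\qquad 0<t<T-r .
$$
If the control is unconstrained and has quadratic cost, the limit problem has $2M(t)$ additional copies of the delayed actuator. If the control is confined to an interval, that interval is enlarged by the Lebesgue constant of order $M(t)$. Since $M(t)\to\infty$ as $t\to0$, no delay in $(0,T)$ escapes the effect.

Section 2 introduces the problem class, which is control-affine, convex in the control, and has no terminal or mixed constraints. Section 3 proves a general limit theorem, with arguments modeled on two-scale convergence [1]. Section 4 contains the main result. Section 5 gives a consistent replacement for interpolation and treats uniform steps. Sections 6 and 7 apply the theory to the two examples of [7].

## 2. Optimal control problems with multiple time-delays on unmatched grids

Let $0=r_0<r_1<\dots<r_d<T$. Write $X(t)=(x(t-r_0),\dots,x(t-r_d))$, and let $\chi_\delta$ be the characteristic function of $[0,T-r_\delta]$. Problem (P) is to minimize
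$$
J=g(x(T))+\int_0^T\big(L(t,X(t))+\varphi(u(t))\big)\,dt \tag{1}
$$
over $u\in L^2([0,T],U)$, subject to
$$
\dot x(t)=f(t,X(t),v(t)):=a(t,X(t))+\sum_{\delta=0}^d B_\delta(t,X(t))\,v_\delta(t), \tag{2}
$$
$$
v_\delta(t)=u(t-r_\delta)\quad(t\ge r_\delta),\qquad v_\delta(t)=0\quad(t<r_\delta). \tag{3}
$$
The initial data are $x(0)=\xi\in\mathbb R^n$ and $x=x_0$ on $[-r_d,0)$, where $x_0$ is continuous on $[-r_d,0]$. We allow $\xi\ne x_0(0)$.

The functions $a,B_\delta,L,g$ are continuous, and $a,B_\delta$ are locally Lipschitz in $X$, uniformly in $t$. The set $U\subset\mathbb R^m$ is closed and convex. The function $\varphi:\mathbb R^m\to\mathbb R$ is convex and satisfies
$$
c|u|^2-C\le\varphi(u)\le C(1+|u|^2)\qquad(u\in U).
$$
Here and below, $c,C$ denote positive constants. For bounded $U$ the growth condition is automatic, so costs of $L^1$-type are included. We assume that (P) has an admissible pair and denote its infimum by $V$.

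A collocation scheme consists of nodes $t_1<\dots<t_N$ in $[0,T]$ and functions $\ell_j$ that equal one at $t_j$ and vanish at the other nodes. The weights $w_j=\int_0^T\ell_j\,dt$ are assumed positive. The optimization variables are $u_j\in U$ and $f_j\in\mathbb R^n$. They define the state
$$
x_N(t)=\xi+\sum_j w_jY_j(t)f_j,\qquad Y_j(t)=\frac1{w_j}\int_0^t\ell_j(s)\,ds ,
$$
which is extended to negative times by $x_0$. The nonlinear program (NLP) is to minimize
$$
J_N=g(x_N(T))+\sum_i w_i\big(L(t_i,X_N(t_i))+\varphi(u_i)\big)
$$
subject to
$$
f_i=f\big(t_i,X_N(t_i),(S_0u)_i,\dots,(S_du)_i\big),\qquad i=1,\dots,N. \tag{4}
$$
Its infimum is $V_N$. The matrix $S_0$ is the identity. Unless stated otherwise, the other shifts are given by interpolation:
$$
(S_\delta u)_i=\sum_j\ell_j(t_i-r_\delta)\,u_j\quad(t_i\ge r_\delta),\qquad (S_\delta u)_i=0\quad(t_i<r_\delta). \tag{5}
$$

Grid functions carry the inner product $\langle p,z\rangle=\sum_iw_ip_i^\top z_i$, the weighted norms $\|\cdot\|_1,\|\cdot\|_2$, and the maximum norm $\|\cdot\|_\infty$. A star denotes the adjoint for this inner product. Functions of $t$ are identified with their nodal values, and dependence on $N$ is usually suppressed.

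A sequence of grid functions $z$ *converges weakly* to $\bar z\in L^1$ if $\langle p,z\rangle\to\int p^\top\bar z\,dt$ for all continuous $p$. It is *diffuse* if
$$
\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \sup_t\sum_{|t_i-t|\le\varepsilon}w_i|z_i|=0 .
$$
A diffuse sequence is bounded in $\|\cdot\|_1$. If it converges weakly, it may also be tested with bounded functions having finitely many discontinuities.

## 3. The aliased control problem and the limit of the multipliers

We use two assumptions, which will be verified for specific schemes in Sections 4 and 5. All limits may be taken along a prescribed sequence of values of $N$.

**Assumption 1** (Quadrature Condition). *The grid function $1$ converges weakly to $1$. The functions $Y_j$ are bounded uniformly in $j$ and $N$. For every $\varepsilon>0$, we have $Y_j(t)-\chi_{\{t_j<t\}}\to0$ uniformly for $|t-t_j|\ge\varepsilon$.*

**Assumption 2** (Shift Condition). *For $\delta=1,\dots,d$ there is a splitting $S_\delta=A_\delta+E_\delta$ such that, with $W^\delta:=A_\delta^*1$, the following hold.*

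(a) *There is a diffuse sequence $\gamma\ge0$ with $\|A_\delta^*p\|_2^2\le\sum_iw_i\gamma_i|p_i|^2$ for all grid functions $p$.*

(b) *$\|A_\delta^*p-p(\cdot+r_\delta)W^\delta\|_2\to0$ for every $p\in C(\mathbb R)$.*

(c) *The measures with mass $w_j$ at $(t_j,W_j^1,\dots,W_j^d)$ converge weakly, together with their second moments, to a measure $\nu=dt\,\nu_t(dW)$. Under $\nu_t$, the coordinate $W^\delta$ has mean one for $t<T-r_\delta$ and vanishes for $t>T-r_\delta$.*

(d) *$\|E_\delta u\|_1\le o(1)\|u\|_\infty$, uniformly in $u$.*

We set $A_0=S_0$, $E_0=0$ and $W^0=1$. The sequence of schemes is called *nonresonant* if $\|E_\delta u\|_1\le o(1)\|u\|_2$ for all $\delta$.

We call $W^\delta_j$ the *load* of the node $t_j$. Up to the remainder $E_\delta$, it is the weight with which $u_j$ acts on the dynamics through the delay $r_\delta$, divided by the weight with which $u_j$ is charged in the cost.

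The *aliased problem* (AP) has controls $u(t,W)$ in $L^2(\nu,U)$. It is obtained from (P) by replacing the control cost by $\int\varphi(u)\,d\nu$ and the first relation in (3) by
$$
v_\delta(t+r_\delta)=\int W^\delta\,u(t,W)\,\nu_t(dW),\qquad 0\le t\le T-r_\delta . \tag{6}
$$
Its cost and infimum are $\bar J$ and $\bar V$. Controls independent of $W$ reproduce (P), so $\bar V\le V$.

**Theorem 3.1** (Limit of the Nonlinear Programs). *Let Assumptions 1 and 2 hold.*

1. *Approximation: For every admissible pair $(u,x)$ of (AP), there are feasible points of (NLP), for large $N$, with $x_N\to x$ uniformly and $J_N\to\bar J(u,x)$. In particular, $\limsup V_N\le\bar V$.*

2. *Compactness: Suppose that $U$ is bounded or that the schemes are nonresonant. Every sequence of feasible points with uniformly bounded states and costs has a subsequence along which $x_N\to x$ uniformly, where $(u,x)$ is admissible for (AP) and $\bar J(u,x)\le\liminf J_N$.*

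3. *Multipliers: In the situation of part 2, let $a,B_\delta,L,g$ be continuously differentiable in the state variables. Let the points be Karush–Kuhn–Tucker points for the Lagrangian $J_N+\sum_iw_i\lambda_i^\top(f(t_i,\dots)-f_i)$. Then $\max_i|\lambda_i-\lambda(t_i)|\to0$ along the subsequence, where*
$$
\dot\lambda(t)=-\sum_{\delta=0}^d\chi_\delta(t)\,\nabla_\delta H[t+r_\delta],\qquad\lambda(T)=\nabla g(x(T)). \tag{7}
$$
*Here $H=L+\lambda^\top f$ is evaluated with the inputs (6), and $\nabla_\delta$ is the gradient in the $\delta$-th block of $X$. Moreover, $u_j$ minimizes $\varphi(u)+\Sigma_j^\top u$ over $U$, with*
$$
\Big\|\Sigma-\sum_{\delta=0}^d\chi_\delta\,W^\delta\,(B_\delta^\top\lambda)(\cdot+r_\delta)\Big\|_1\to0 . \tag{8}
$$

**Remark 1.** Under the hypothesis of part 2, parts 1 and 2 give $V_N\to\bar V$ whenever the programs have $o(1)$-minimizers with uniformly bounded states. The proof below shows that this is automatic if $a,B_\delta$ are bounded and $g,L$ are bounded below. Alternatively, if (AP) has an optimal state with $\max|x|<\Gamma$, then the values of the programs with the safeguard $\max|x_N|\le\Gamma$ converge to $\bar V$.

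We first treat the state equation.

**Lemma 3.2.** *Let the inputs in (4) be diffuse and converge weakly to $v\in L^1$. If (4) has uniformly bounded solutions $x_N$, then (2) has a solution $x$ on $[0,T]$, and $x_N\to x$ uniformly. Conversely, if (2) has a solution on $[0,T]$, then such $x_N$ exist for large $N$.*

*Proof.* For bounded $x_N$, the grid functions $(f_i)$ are diffuse. Assumption 1 gives
$$
x_N(t)=\xi+\sum_{t_i<t}w_if_i+o(1)
$$
uniformly in $t$. Thus the $x_N$ are asymptotically equicontinuous, and every subsequence has a further subsequence converging uniformly to some continuous $x$. Then $X_N\to X$ uniformly, and $X$ has finitely many jumps. We can pass to the limit in the sum and obtain the integral form of (2). Its solution is unique by Gronwall's inequality, so the whole sequence converges.

For the converse, multiply $a$ and $B_\delta$ by a compactly supported Lipschitz function of $X$ that equals one near the closure of the range of $X(\cdot)$. The right side of (4) becomes a bounded continuous function of $(f_j)$, so Brouwer's theorem provides a solution. These solutions are uniformly bounded because $|x_N-\xi|\le C\|(f_j)\|_1$. By the first part they converge to $x$, and the cutoff is eventually inactive. ∎

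*Proof of Theorem 3.1.* Consider grid controls bounded in $\|\cdot\|_2$ with $\|E_\delta u\|_1\to0$. For an interval $I$, apply (a) to the componentwise sign of $A_\delta u$, restricted to $I$. This gives
$$
\sum_{t_i\in I}w_i|(A_\delta u)_i|\le C\|u\|_2\Big(\sum_{t_i\in I}w_i\gamma_i\Big)^{1/2}.
$$
Hence $S_\delta u$ is diffuse. By (b), for continuous $p$,
$$
\langle p,S_\delta u\rangle=\sum_jw_jW_j^\delta\,p(t_j+r_\delta)^\top u_j+o(1). \tag{9}
$$

*Part 1.* Suppose first that $u(t,W)$ is bounded and continuous, and put $u_j=u(t_j,W_j)$. By (c), (d) and (9), the inputs converge weakly to (6). Lemma 3.2 supplies the states, and the costs converge by (c).

A general $u$ is an $L^2(\nu)$-limit of bounded continuous functions, which may be projected onto $U$. The corresponding inputs (6) converge in $L^1$. By Gronwall's inequality, their states eventually exist on $[0,T]$ and converge uniformly. The costs converge by the growth condition. A diagonal sequence proves part 1.

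*Part 2.* The growth condition bounds $\|u\|_2$, and either hypothesis gives $\|E_\delta u\|_1\to0$. The measures with mass $w_j$ at $(t_j,W_j,u_j)$ have bounded second moments, so a subsequence converges weakly. Let $u(t,W)$ be the conditional mean of the last coordinate in the limit. It belongs to $L^2(\nu,U)$, since $U$ is closed and convex.

By (c), $|W|^2$ is uniformly integrable for these measures. By the Cauchy–Schwarz inequality, so is $|W||u|$. Therefore (9) shows that the inputs converge weakly to (6), and Lemma 3.2 applies. The cost inequality follows from weak lower semicontinuity and Jensen's inequality.

*Part 3.* Since $Y_j(T)=1$, stationarity in $f_j$ reads
$$
\lambda_j=\nabla g(x_N(T))+\sum_{\delta=0}^d\ \sum_{t_i\ge r_\delta}w_i\,Y_j(t_i-r_\delta)\,\nabla_\delta H[i].
$$
If $\|\lambda\|_\infty$ is bounded, the terms $\nabla_\delta H[i]$ are diffuse. We may then replace $Y_j(t_i-r_\delta)$ by $\chi_{\{t_i>t_j+r_\delta\}}$ with a uniform error $o(1)$. The compactness argument of Lemma 3.2 yields convergence to the unique solution of (7).

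If $\|\lambda\|_\infty$ were unbounded, the same argument applied to $\lambda/\|\lambda\|_\infty$ would produce a nonzero solution of the homogeneous equation with $\lambda(T)=0$. Gronwall's inequality in reversed time excludes this.

Stationarity in $u_j$ and convexity give the minimum condition with $\Sigma=\sum_\delta S_\delta^*(B_\delta^\top\lambda)$. The dual form of (d) is $\|E_\delta^*p\|_1\le o(1)\|p\|_\infty$. Since $\gamma$ and $|W^\delta|^2$ are diffuse, (b) extends to bounded $p$ with finitely many jumps and to uniform $o(1)$ perturbations of such $p$. This proves (8). ∎

**Remark 2.** Equation (7) is the usual advanced adjoint equation of [7], taken along the aliased trajectory. The loads appear in the switching function (8), but they disappear on local averaging because their mean is one.

The following test problem detects every nontrivial load:
$$
\text{Minimize}\quad 2x(T)+\int_0^Tu^2\,dt,\qquad\dot x(t)=u(t-r_\delta),\quad x(0)=0,\quad U=\mathbb R. \tag{10}
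$$
Completing squares gives
$$
V=-(T-r_\delta),\qquad \bar V=V-\int|W^\delta-\chi_\delta|^2\,d\nu,\qquad V_N=-\|S_\delta^*1\|_2^2 . \tag{11}
$$
Thus there are two possibilities. If $W^\delta=\chi_\delta$ holds $\nu$-almost everywhere for every $\delta$, then (AP) coincides with (P) for all data. Otherwise $\limsup V_N<V$ for one of the problems (10).

## 4. Gauss and Radau collocation

Put $t=\frac T2(1-\cos\vartheta)$ with $0\le\vartheta\le\pi$, and write $P_k[t]=P_k(\cos\vartheta)$ for the Legendre polynomials. The nodes are now the zeros of
$$
q_N=\sqrt N\,(P_N+\epsilon P_{N-1}),
$$
where $\epsilon=0$ gives the Gauss nodes and $\epsilon=\pm1$ the two Radau families. The $\ell_j$ are the Lagrange polynomials of degree $N-1$. Then (NLP) is the integral form of the corresponding pseudospectral method [5].

For $0<t<T-r_\delta$, define
$$
\rho_\delta(t)=\frac{\sigma(t+r_\delta)}{\sigma(t)},\qquad M_\delta(t)=\lfloor\rho_\delta(t)/2\rfloor,\qquad\text{where }\sigma(t)=\sqrt{t(T-t)},
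$$
and set $M_\delta=0$ elsewhere. Since $\rho_\delta^2=(1+r_\delta/t)(1-r_\delta/(T-t))$, the function $\rho_\delta$ decreases strictly from $\infty$ to $0$. Let
$$
D_M(\theta)=\sum_{|k|\le M}e^{2\pi\mathrm ik\theta}
$$
be the Dirichlet kernel, and put $e_N^\delta=\min\{t_i-r_\delta:t_i\ge r_\delta\}$.

**Theorem 4.1** (Aliasing Theorem). *For arbitrary delays $0<r_1<\dots<r_d<T$, Gauss and Radau collocation with the shifts (5) satisfy Assumptions 1 and 2. The measure $\nu_t$ is the distribution of*
$$
W^\delta=\chi_\delta(t)\,D_{M_\delta(t)}(\theta_\delta),\qquad\delta=1,\dots,d, \tag{12}
$$
*where $\theta_1,\dots,\theta_d$ are independent and uniformly distributed on $[0,1]$. The schemes are nonresonant along every sequence on which $N^2e_N^\delta\to\infty$ for $\delta=1,\dots,d$.*

*Proof. Step 1: Classical facts.* The quadrature has positive weights and is exact to degree $2N-2$. Hence $\|u\|_2$ is the $L^2$-norm of the interpolating polynomial of $u$. Also $\ell_j=w_jK_N(t_j,\cdot)$, where $K_N$ is the reproducing kernel of the polynomials of degree less than $N$. The Christoffel–Darboux formula is
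$$
K_N(t,y)=\frac N2\,\frac{P_N[t]P_{N-1}[y]-P_{N-1}[t]P_N[y]}{y-t}.
$$
At a node it becomes
$$
K_N(t_j,y)=\frac{\zeta_j\,q_N(y)}{y-t_j},\qquad\zeta_j=-\tfrac12\sqrt N\,P_{N-1}[t_j],\qquad\|\zeta\|_2^2\le T/4. \tag{13}
$$
Since $|P_k|\le1$, we also have $K_N(y,y)\le N^2/T$, with equality at $y=0$.

Laplace's formula states that
$$
P_k(\cos\vartheta)=\Big(\frac2{\pi k\sin\vartheta}\Big)^{1/2}\cos\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+O(k^{-3/2})
$$
locally uniformly in $(0,\pi)$. It may be differentiated in $\vartheta$, with remainder $O(k^{-1/2})$; see [17, Theorem 8.21.2 and §8.8]. Define $\psi(t)$ by $\pi\psi=(N+\frac12)\vartheta+\frac\pi4$ if $\epsilon=0$, and by $\pi\psi=N\vartheta+\epsilon\frac\pi4$ otherwise. Locally uniformly in $(0,T)$, we obtain
$$
q_N=Z\sin\pi\psi+O(N^{-1}),\qquad q_N'=\frac{NZ}\sigma\cos\pi\psi+O(1), \tag{14}
$$
where $Z$ is smooth, has no zeros and does not depend on $N$. Both $\psi'(t)$ and $K_N(t,t)$ equal $N/(\pi\sigma(t))+O(1)$.

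On a compact subinterval of $(0,T)$, the $\zeta_j$ are therefore bounded, and after a shift of indices
$$
\psi(t_i)=i+O(N^{-1}),\qquad w_i=\frac{\pi\sigma(t_i)}N+O(N^{-2}),\qquad t_{i+1}-t_i=w_i+O(N^{-2}). \tag{15}
$$

We also need a bound valid for all $t\in[0,T]$:
$$
\sum_{|t_i-t|\le T/N}w_i\le C/N. \tag{16}
$$
Let $k$ be the largest odd integer not exceeding $N$. The polynomial $(\sin(k\arcsin s)/(ks))^2$ has degree $2k-2$. It is at least $4/\pi^2$ for $|s|\le1/N$ and at most $\min(1,(ks)^{-2})$ on $[-1,1]$. Applying the quadrature to it, with $s=(\cdot-t)/T$, proves (16).

*Step 2: Assumption 1.* Weak convergence follows from exactness and positivity. Let $z$ and $\tau$ be the values of $\cos\vartheta$ at $t_j$ and $t$. For $|s|<1$, let $m(s)$ be the fraction of angles $\phi\in[0,\pi]$ with
$$
zs+\sqrt{1-z^2}\sqrt{1-s^2}\cos\phi>\tau .
$$
Choose a unit vector $e\in\mathbb R^3$ with $e_3=z$, and integrate $P_k(\omega\cdot e)$ over the spherical cap $\omega_3>\tau$. Do this once by the addition theorem and once in polar coordinates about $e$. The result is
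$$
P_k(z)\int_\tau^1P_k\,ds=\int_{-1}^1P_k\,m\,ds .
$$
For $G_N=\frac12(P_N+P_{N-1})$ we have $G_N'=\sum_{k<N}(k+\frac12)P_k$, $G_N(1)=1$ and $G_N(-1)=0$. Consequently,
$$
Y_j(t)=\int_0^tK_N(t_j,y)\,dy=\int_{-1}^1G_N'\,m\,ds=m(1-)-\int_{(-1,1)}G_N\,dm .
$$
The function $m$ is a monotone function of $(\tau-zs)/\sqrt{1-s^2}$, whose derivative has the sign of $s\tau-z$. Hence $m$ has variation at most $2$, and $|Y_j|\le3$.

If $|t-t_j|\ge\varepsilon$, then $m=\chi_{\{t_j<t\}}$ on an interval $[1-\varepsilon',1)$ depending only on $\varepsilon$. It remains to show that $G_N\to0$ uniformly on $[-1,1-\varepsilon']$. Away from $-1$ this is Laplace's formula. Near $-1$ we use the bound $|G_N(s)|\le\sqrt{(1+s)/2}$, which follows from the representation
$$
P_k(s)=\frac1\pi\int_0^\pi\big(s+\mathrm i\sqrt{1-s^2}\cos\phi\big)^k\,d\phi .
$$

*Step 3: Conditions (a) and (d), and nonresonance.* Fix $\delta\ge1$, drop it from the notation, and put $y_i=t_i-r$. Let $t_{i_0}$ be the first node in $[r,T]$, so that $y_{i_0}=e_N=O(1/N)$. Let $E$ consist of row $i_0$ of $S$, with all other rows zero, and put $A=S-E$.

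We use an inequality of large sieve type; cf. [14]. For a real polynomial $u$ of degree less than $N$, the function $\Phi(\vartheta)=u(t)^2\sin\vartheta$ is an odd trigonometric polynomial of degree less than $2N$. Bernstein's inequality in $L^1$ gives $\int_0^\pi|\Phi'|\le2N\int_0^\pi|\Phi|$; see [18, Chapter X]. Divide $[0,\pi]$ into $N$ equal intervals. The maxima of $\Phi$ on these intervals have sum at most
$$
\frac N\pi\int_0^\pi|\Phi|+\int_0^\pi|\Phi'|\le CN\|u\|_2^2 .
$$
By (16), the points $y_i$ belonging to any one interval carry total weight at most $C/N$. Since $\sigma(y_i)\ge\sqrt{ry_i}$, it follows that
$$
\sum_{i\ge i_0}w_i\sqrt{y_i}\,u(y_i)^2\le C\|u\|_2^2. \tag{17}
$$

By duality, (a) holds with $\gamma_i=Cy_i^{-1/2}$ for $i>i_0$ and $\gamma_i=0$ otherwise. Near $r$, (15) gives $y_{i_0+k}\ge ck/N$. Therefore
$$
\limsup_{N\to\infty}\sum_{y_i\le\varepsilon}w_i\gamma_i\le C\sqrt\varepsilon, \tag{18}
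$$
and $\gamma$ is diffuse. For $e_N>0$, (17) also gives
$$
\|Eu\|_1=w_{i_0}|u(e_N)|\le C(N^2e_N)^{-1/4}\|u\|_2,
$$
which proves the assertion on nonresonance.

For (d), write $u(e_N)=\sum_jw_ju_jK_N(t_j,e_N)$ and fix $\varepsilon>0$. For large $N$, the nodes $t_j\le\varepsilon$ contribute at most $C\sqrt\varepsilon\,N\|u\|_\infty$, by the Cauchy–Schwarz inequality. The other nodes contribute at most $C\varepsilon^{-1}\sqrt N\|u\|_\infty$, by (13). As $w_{i_0}=O(1/N)$ and $\varepsilon$ is arbitrary, (d) follows.

*Step 4: An exponential sum.* Let $I\subset(0,T)$ be a compact interval. Let $F,\mu\in C^1(I)$, where $\mu$ is real and takes no integer value. Suppose that $|z_i|=1$ and
$$
z_{i+1}=z_i\,e^{2\pi\mathrm i\mu(t_i)}+O(1/N).
$$
Then the sums $\sum F(t_i)z_i$ over consecutive nodes in $I$ are bounded, uniformly in $N$ and in the range of summation. Indeed, with $\tilde F=F/(e^{2\pi\mathrm i\mu}-1)$, each term equals $\tilde F(t_i)(z_{i+1}-z_i)+O(1/N)$, and we sum by parts.

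*Step 5: The Dirichlet kernel.* Put
$$
\Omega=\{t\in(r,T):\rho(t-r)\notin2\mathbb Z\},\qquad\theta_j=\psi(t_j+r).
$$
We claim that, for every $C^1$ function $p$ with compact support in $\Omega$,
$$
\|A^*p-p(\cdot+r)\,D_M(\theta)\|_2\to0. \tag{19}
$$
The second term has the value $p(t_j+r)D_{M(t_j)}(\theta_j)$ at $t_j$, and it is read as zero where $p(t_j+r)=0$.

We may assume that $p$ is supported in a compact interval $I\subset\Omega$. Choose a compact interval $I'\subset\Omega$ containing $I$ in its interior. For large $N$, (13) gives
$$
(A^*p)_j=\sum_iw_i\,p(t_i)K_N(t_j,y_i)=\zeta_j\sum_i\frac{\alpha_i}{N(y_i-t_j)},\qquad\alpha_i=Nw_i\,p(t_i)\,q_N(y_i).
$$
A term with $y_i=t_j$ is interpreted by continuity. By (14) and (15),
$$
\alpha_i=\pi\sigma(t_i)p(t_i)Z(y_i)\sin\pi\psi(y_i)+O(1/N),\qquad\psi(y_{i+1})-\psi(y_i)=\rho(y_i)+O(1/N).
$$
Step 4 with $\mu=\rho(\cdot-r)/2$ shows that the $\alpha_i$ have bounded partial sums. By Abel's inequality, applied on each side of $t_j$, the terms with $|y_i-t_j|\ge R/N$ contribute at most $C|\zeta_j|/R$.

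If $t_j+r\notin I'$, all terms are of this kind with $R=cN$. Since $\|\zeta\|_2$ is bounded, these nodes contribute $O(1/N)$ to the norm in (19).

Now let $t_j+r\in I'$, write $\rho=\rho(t_j)$, and fix $R\ge1$. The terms with $|i-\theta_j|>R$ contribute $O(1/R)$, by the same estimate. For the remaining terms, (15) gives
$$
w_i/w_j=\rho+o(1),\qquad\Delta:=\psi(y_i)-\psi(t_j)=\rho\,(i-\theta_j)+o(1),
$$
uniformly in $j$. By (14),
$$
\ell_j(y_i)=\int_0^1\frac{q_N'(t_j+s(y_i-t_j))}{q_N'(t_j)}\,ds=\frac{\sin\pi\Delta}{\pi\Delta}+o(1).
$$
Since $w_iK_N(t_j,y_i)=(w_i/w_j)\ell_j(y_i)$, we obtain
$$
(A^*p)_j=p(t_j+r)\sum_{|i-\theta_j|\le R}\frac{\sin\pi\rho(i-\theta_j)}{\pi(i-\theta_j)}+O(1/R)+o(1).
$$
The tails of this series are $O(1/R)$, again by Abel's inequality. Its full sum is
$$
\sum_{i\in\mathbb Z}\frac{\sin\pi\rho(i-\theta)}{\pi(i-\theta)}=\sum_{|k|<\rho/2}e^{2\pi\mathrm ik\theta}=D_{\lfloor\rho/2\rfloor}(\theta).
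$$
To see this, note that the terms on the left are the Fourier coefficients of the $1$-periodization of $s\mapsto e^{2\pi\mathrm i\theta s}\chi_{\{|s|<\rho/2\}}$. That function is piecewise smooth, and it is continuous at $0$ because $\rho/2\notin\mathbb Z$. Letting $N\to\infty$ and then $R\to\infty$ proves (19).

*Step 6: Condition (b).* The points of $[r,T]\setminus\Omega$ accumulate only at $r$. Given $\varepsilon>0$, we can therefore choose $\eta\in C^1$ with $0\le\eta\le1$ and compact support in $\Omega$, such that $\eta=1$ on $[r,T]$ outside finitely many intervals of total length at most $\varepsilon$. By (18) and the bound $\gamma_i\le C\varepsilon^{-1/2}$ for $y_i>\varepsilon$,
$$
\limsup_{N\to\infty}\sum_iw_i\gamma_i(1-\eta(t_i))^2\le C\sqrt\varepsilon .
$$
For any bounded $p\in C^1(\mathbb R)$, condition (a) and (19) now give
$$
\limsup_{N\to\infty}\|A^*p-(p\eta)(\cdot+r)\,D_M(\theta)\|_2\le C\varepsilon^{1/4}\sup|p|. \tag{20}
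$$
Compare (20) with its special case $p=1$, and let $\varepsilon\to0$. This proves (b) for such $p$. Uniform approximation on $[0,2T]$ and (a) extend it to continuous $p$.

*Step 7: Condition (c).* Restore the index $\delta$. Wherever $\theta_j^\delta=\psi(t_j+r_\delta)$ is defined, (15) gives, locally uniformly,
$$
\theta_{j+1}^\delta-\theta_j^\delta=1/\rho_\delta(t_j)+O(1/N).
$$
Let $k_1,\dots,k_l$ be integers with $l\le d$ and $k_l\ne0$. The function $\mu=\sum_{\delta=1}^lk_\delta/\rho_\delta$ is analytic on $(0,T-r_l)$. It is unbounded at the right endpoint, because only its last term is singular there. Thus $\mu$ is not constant and takes integer values only on a discrete set. For $F\in C^1$ with compact support in the complement of this set, Step 4 gives
$$
\sum_jw_jF(t_j)\exp\Big(2\pi\mathrm i\sum_{\delta=1}^lk_\delta\theta_j^\delta\Big)=O(1/N).
$$
The discrete set has measure zero. By Weyl's criterion, the phases that are defined at a given time are asymptotically uniform modulo one, and they are independent of each other and of that time.

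The functions $\eta_\delta(t+r_\delta)D_{M_\delta(t)}(\theta_\delta)$ are bounded and continuous. Their joint distributions with $t$ therefore converge, together with second moments. By (20) with $p=1$, they approximate the discrete loads in $\|\cdot\|_2$ as $\varepsilon\to0$. They also approximate (12) in $L^2(dt\,d\theta)$, because $\int_0^1D_{M_\delta}^2\,d\theta=2M_\delta+1\le1+\rho_\delta$ is integrable in $t$. Since $\int_0^1D_M\,d\theta=1$, condition (c) follows. ∎

**Corollary 4.2** (Quadratic Control Cost). *Let $U=\mathbb R^m$, and let $\varphi$ be a positive definite quadratic form. For Gauss and Radau collocation, (AP) reduces to the problem with controls $\bar u,z_1,\dots,z_d$, inputs*
$$
v_0=\bar u,\qquad v_\delta(t+r_\delta)=\bar u(t)+2M_\delta(t)z_\delta(t),
$$
*and running control cost $\varphi(\bar u)+\sum_{\delta\ge1}2M_\delta\,\varphi(z_\delta)$. For problem (10), and along all $N$,*
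$$
\limsup V_N\le V-2\int_0^{T-r_\delta}M_\delta(t)\,dt<V .
$$

*Proof.* By independence, the functions $1$ and $W^\delta-\chi_\delta$ are mutually orthogonal in $L^2(\nu_t)$. Their squared norms are $1$ and $2M_\delta(t)$. Replace $u$ by its orthogonal projection $\bar u+\sum_\delta(W^\delta-\chi_\delta)z_\delta$. This preserves (6) and does not increase the cost. The last assertion follows from (11) and Theorem 3.1. ∎

**Remark 3.** Nonresonant sequences always exist. Let $\vartheta_\delta$ correspond to $t=r_\delta$. The number $\psi(r_\delta)-N\vartheta_\delta/\pi$ has distance at least $1/4$ from $\mathbb Z$. By Dirichlet's approximation theorem, for infinitely many $N$ all numbers $N\vartheta_\delta/\pi$ lie within $1/8$ of $\mathbb Z$. For these $N$, (15) gives $e_N^\delta\ge c/N$. If every $\vartheta_\delta/\pi$ is irrational, equidistribution gives $\operatorname{dist}(\psi(r_\delta),\mathbb Z)\ge N^{-1/2}$ on a set of density one, and that set is nonresonant.

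**Remark 4.** Nonresonance cannot be omitted when $U$ is unbounded. Take Gauss nodes and problem (10) with delay $T/2$. For even $N$, $\psi(T/2)$ is a half-integer, so $V_N\to\bar V$. For odd $N$ we have $e_N=0$ and
$$
S^*1=W+w_{i_0}K_N(\cdot,0).
$$
The last term has squared norm $w_{i_0}^2N^2/T\to\pi^2T/4$. It tends to zero in $\|\cdot\|_1$ by (d), so by (c) it is asymptotically orthogonal to $W$. By (11), $V_N\to\bar V-\pi^2T/4$ along odd $N$.

## 5. A consistent shift, and schemes with uniform steps

The defect can be removed without changing the nodes. It suffices to replace (5) by
$$
(S_\delta u)_i=\frac1{w_i}\sum_j\Big(\int_{r_\delta}^T\ell_i(t)\,\ell_j(t-r_\delta)\,dt\Big)u_j. \tag{21}
$$
This is the nodal form of the delay matrix used in orthogonal series methods; cf. [13].

**Proposition 5.1.** *For arbitrary delays in $(0,T)$, Gauss and Radau collocation with (21) satisfy Assumptions 1 and 2 with $E_\delta=0$ and limiting loads $W^\delta=\chi_\delta$. Hence Theorem 3.1 and Remark 1 hold along all $N$, with (AP) equal to (P).*

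*Proof.* Assumption 1 was proved above. On polynomials, $S_\delta$ is a truncated translation followed by an orthogonal projection. It is a contraction, so (a) holds with $\gamma=1$.

The interpolants of a Riemann integrable function $p$ converge to $p$ in $L^2$. Indeed, their distance from any fixed polynomial $Q$ is eventually $\|p-Q\|_2$, which tends to $\|p-Q\|_{L^2}$. For continuous $p$, it follows that the interpolants of $S_\delta^*p$ and of $\chi_\delta\,p(\cdot+r_\delta)$ have the same $L^2$-limit. Thus $\|S_\delta^*p-\chi_\delta\,p(\cdot+r_\delta)\|_2\to0$, which gives (b) and (c). ∎

We return to interpolation and consider an $s$-stage collocation method with uniform step $h$. Let $0\le c_1<\dots<c_s<1$ be its abscissae, with Lagrange polynomials $\hat\ell_k$ and weights $b_k=\int_0^1\hat\ell_k>0$. Each stage has its own control value, and interpolation is performed separately on each half-open step. With braces denoting the fractional part, put
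$$
\omega_\delta=\{r_\delta/h\},\qquad\beta_k(\omega)=\frac1{b_k}\sum_{i=1}^sb_i\,\hat\ell_k(\{c_i-\omega\}).
$$

**Proposition 5.2.** *Along any sequence $h\to0$ on which all $\beta_k(\omega_\delta)$ converge, Assumptions 1 and 2 hold with $E_\delta=0$. The measure $\nu_t$ has mass $b_k$ at the point with coordinates $\chi_\delta(t)\lim\beta_k(\omega_\delta)$.*

*If $s=1$ or $\omega=0$, then all $\beta_k(\omega)$ equal one. If $s\ge2$ and $0<\omega<1$, they can all equal one only if $\omega=b_1+\dots+b_l$ with $l\in\{\lfloor s/2\rfloor,\lceil s/2\rceil\}$.*

*Proof.* The function $Y_j$ is bounded and equals $\chi_{\{t_j<t\}}$ outside the step containing $t_j$. The matrix $S_\delta$ has bounded entries, at most $s$ of them nonzero in each row and column, and these satisfy $|t_i-r_\delta-t_j|\le h$. This gives Assumption 1, (a) and (b).

Every step contained in $[0,T-r_\delta)$ receives $s$ shifted nodes, at the relative positions $\{c_i-\omega_\delta\}$. Its loads are therefore $\beta_k(\omega_\delta)$. On all other steps but one the loads vanish. Since $\sum_kb_k\beta_k=1$, we obtain (c) and the case $s=1$. The case $\omega=0$ is immediate.

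If all $\beta_k(\omega)=1$, then $\sum_ib_i\,p(\{c_i-\omega\})=\int_0^1p$ whenever $\deg p<s$. Subtracting the identity $\sum_ib_i\,p(c_i-\omega)=\int_{-\omega}^{1-\omega}p$ gives
$$
\sum_{c_i<\omega}b_i\,q(c_i)=\int_0^\omega q(y)\,dy,\qquad q(y)=p(y-\omega+1)-p(y-\omega).
$$
Here $q$ ranges over all polynomials of degree at most $s-2$. Let $l$ be the number of abscissae below $\omega$. Taking $q=1$ gives $\omega=b_1+\dots+b_l$. If $2l\le s-2$, the choice $q=\prod_{i\le l}(y-c_i)^2$ gives a contradiction. The complementary identity on $[\omega,1]$ likewise excludes $2(s-l)\le s-2$. ∎

For the present problem class, Euler's method therefore needs no matching. With two or more stages, at most two nonzero offsets give the correct loads.

## 6. Analytical example

The unconstrained example of [7, Section 5] is
$$
\text{Minimize}\quad\int_0^3(x^2+u^2)\,dt,\qquad\dot x(t)=x(t-1)\,x(t-2)\,u(t-2),
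$$
with $x=1$ on $[-2,0]$ and $u=0$ on $[-2,0)$. Its value is $V=2+\tanh1\approx2.7616$.

In (AP) we still have $x=1$ on $[0,2]$, so $\dot x=v_2$ on $[2,3]$. Let $\kappa(t)$ be the second moment under $\nu_t$ of the load belonging to the delay $2$. By the Cauchy–Schwarz inequality, the least cost of producing $v_2(t+2)=v$ is $v^2/\kappa(t)$. Completing the square gives
$$
\bar V=2+\Pi(0),\qquad-\dot\Pi=1-\kappa\,\Pi^2\ \text{ on }[0,1],\qquad\Pi(1)=0. \tag{22}
$$
The optimal state lies in $(0,1]$.

For Gauss and Radau collocation, $\kappa=2k+1$ on $(\tau_{k+1},\tau_k)$. Here $\tau_0=1$, and solving $\rho(\tau_k)=2k$ gives
$$
\tau_k=\frac4{12k^2+1+\sqrt{144k^4-8k^2+9}},\qquad\tau_1\approx0.1597,\quad\tau_2\approx0.0413 .
$$
Equation (22) is solved on each of these intervals by
$$
\Pi(\tau_{k+1})=\frac{\Pi(\tau_k)+\Theta_k}{1+(2k+1)\,\Theta_k\,\Pi(\tau_k)},\qquad\Theta_k=\frac{\tanh\big(\sqrt{2k+1}\,(\tau_k-\tau_{k+1})\big)}{\sqrt{2k+1}} .
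$$
Evaluating this recursion gives $\bar V\approx2.563$. For a simple bound, replace $\kappa$ by $3$ on all of $(0,\tau_1)$. This increases the value, and two steps of the same formula give $\bar V<2.64$.

For the two-stage Gauss method with uniform steps, the offset $\omega=\{2/h\}$ is $0$ if the number of steps is divisible by three. Otherwise it is $1/3$ or $2/3$. Expansion in the orthonormal basis $1,\sqrt{12}\,(y-\frac12)$ gives
$$
\kappa=\sum_kb_k\beta_k(\omega)^2=1+12\Big(\omega-\sum_{c_i<\omega}b_i\Big)^2,
$$
which equals $4/3$ in both unmatched cases.

With the safeguard $\max|x_N|\le2$, Remark 1 gives the following limits of the optimal values.

| Scheme | Limit |
|---|---|
| Euler, matched or unmatched | $2+\tanh1\approx2.7616$ |
| Two-stage Gauss, number of steps divisible by 3 | $2+\tanh1$ |
| Two-stage Gauss, other numbers of steps | $2+\frac{\sqrt3}2\tanh\frac2{\sqrt3}\approx2.7095$ |
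| Gauss or Radau on one interval with (5), nonresonant $N$ | $2+\Pi(0)\approx2.563$ |
| Gauss or Radau on one interval with (21) | $2+\tanh1$ |

Without the safeguard and without nonresonance, each entry is still an upper bound for $\limsup V_N$. The delay $2$ corresponds to $\cos\vartheta=-1/3$, so $\vartheta/\pi$ is irrational and the fourth row applies along a set of density one. The decimals are evaluations of the formulas above, not output of an optimization solver.

## 7. Example: Dose bounds in the immune response model

In the model of [7, Section 6], the horizon is $T=10$, and the pathogen killer $u_1$ acts only through the delay $2$. The computations in [7] use a matched Euler grid and are not affected by aliasing. Suppose instead that the model, without its mixed constraint, is discretized by Gauss or Radau collocation with (5). Then $M(t)\ge1$ precisely for
$$
0<t\le\frac{17-\sqrt{241}}3\approx0.492 .
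$$

For the $L^2$-functional, the aliased problem divides the cost of the drug by $2M(t)+1$. The drug is thus at least three times too cheap throughout this initial phase.

For the $L^1$-functional, the bounds are $0\le u_1\le2$. By (6) and (12), the dose entering the aliased dynamics ranges over
$$
[\,1-\Lambda_{M(t)},\ 1+\Lambda_{M(t)}\,],\qquad\Lambda_M=\int_0^1|D_M(\theta)|\,d\theta .
$$
Here $\Lambda_1=\frac13+\frac{2\sqrt3}\pi\approx1.436$, and $\Lambda_{M(t)}\to\infty$ as $t\to0$. By Theorem 3.1, trajectories driven by such negative or excessive doses are uniform limits of discrete trajectories that respect the bounds at every node.

## 8. Conclusion

For the control-affine problems considered here, an unmatched grid charges a control value with one weight and lets it act with another. The limiting distribution of the ratio determines the problem that is actually solved. For single-interval Gauss and Radau collocation, this distribution is given by Dirichlet kernels with independent phases, even when the delays are commensurate, and increasing the degree does not remove the error. The projected shift (21) gives the correct limit for arbitrary delays. Terminal constraints, mixed control-state constraints and convergence rates are not covered by our results.
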